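# High-Accuracy List-Decodable Mean Estimation: The Sharp Gaussian List Size and Arbitrary Noise Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In list-decodable mean estimation, an $\alpha$-fraction of a dataset is drawn from a shifted noise distribution, the rest is adversarial, and one must output a short list containing a point $\varepsilon$-close to the shift. For standard Gaussian noise, Chen, Compton, Kane and Li showed that the optimal list size is $L=\exp(\Theta(\log^2(1/\alpha)/\varepsilon^2))$, and attained it in time $d^{O(\log L)}+\exp\exp(\widetilde O(\log L))$. We improve both statements.

First, we determine the exponent: the optimal Gaussian list size satisfies
$$\sqrt{2\log L}=\frac{\log(1/\alpha)}{\varepsilon}+\frac{\varepsilon}{2}\pm O(1).$$
For fixed $\alpha$ and $\varepsilon$, this bound is attained in polynomial time.

Second, we remove the Gaussian assumption. Given sample access to any noise distribution whose directional $k$-th moments are at most $M^k$, where $k\ge 80\log(1/\alpha)$, we output $e^{O(k)}$ candidates with error $O(M\log(1/\alpha)/k)$, using $d^{O(k)}$ samples and time. This error is minimax optimal. In particular, the earlier list size is achievable for every subgaussian noise distribution in time $d^{O(\log L)}$.

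## 1 Introduction

When most of a dataset is adversarial, no single estimate can be trusted. List-decodable learning [BBV08, CSV17] asks instead for a short list with one good entry. For a Gaussian mean and an inlier fraction $\alpha$, lists of size $\mathrm{poly}(1/\alpha)$ allow error $\Theta(\sqrt{\log(1/\alpha)})$ and no better [DKS18].

Chen, Compton, Kane and Li [CCKL25] discovered that every error $\varepsilon>0$ is achievable with a list whose size does not depend on the dimension. They showed that the optimal size is $\exp(\Theta(\log^2(1/\alpha)/\varepsilon^2))$, and gave an algorithm that runs in polynomial time for fixed $\alpha$ and $\varepsilon$.

Their theorem leaves two gaps. It determines the list size only up to an unspecified power. It is also tied to the Gaussian: identifiability rests on Gaussian isoperimetry and Sudakov minoration, and the algorithm rests on Hermite polynomials. This leads to the question we study:

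> *How long must the list really be, and for which noise distributions is high accuracy possible?*

### 1.1 Our results

Throughout, $0<\alpha\le 1/2$, $\ell=\log(1/\alpha)$ and $d\ge2$. For a distribution $P$ on $\mathbb R^d$, let $P_\mu$ be the law of $X+\mu$ with $X\sim P$.

**Definition 1.1.** A multiset $S$ of $n$ points is *$\alpha$-pure* for $P_\mu$ if it contains $\alpha n$ independent samples from $P_\mu$, called inliers. The other points are arbitrary and may depend on the inliers. An algorithm receives $S$, may draw fresh samples from $P$, and outputs a list. Its *error* is the Euclidean distance from $\mu$ to the list.

For $P=\mathcal N(0,I)$ this is the model of [CCKL25]. Our first result concerns that case. For $0<\varepsilon\le\sqrt{2\ell}$, put
$$\tau=\frac{\ell}{\varepsilon}+\frac\varepsilon2,\qquad\text{so that}\qquad \frac{\tau^2}{2}=\frac{\ell^2}{2\varepsilon^2}+\frac\ell2+\frac{\varepsilon^2}{8}.$$

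**Theorem 1.2** (informal; see Theorems 4.1 and 5.2 and Lemma 4.7). *For standard Gaussian noise, error $\varepsilon$ is achievable with a list of size $\exp(\tau^2/2+O(\tau))$. In high enough dimension, every algorithm needs a list of size $\Omega(e^{\tau^2/2}/\tau^2)$.*

In [CCKL25], the upper bound has an unspecified constant in the exponent, and the proof of the lower bound gives the exponent $\log^2(1/(2\alpha))/(8\varepsilon^2)$. Theorem 1.2 is also informative for polynomial-size lists. For fixed $A>1$ and $\alpha\to0$, it shows that the optimal error with $\alpha^{-A}$ candidates is $(\sqrt A-\sqrt{A-1}+o(1))\sqrt{2\ell}$. At the endpoint $\varepsilon=\sqrt{2\ell}$, the quantity $e^{\tau^2/2}$ equals $1/\alpha$.

Our second result is an algorithm for arbitrary noise. Write
$$M_k(P)=\sup_{\|v\|=1}\big(\mathbb E_{X\sim P}|\langle v,X\rangle|^k\big)^{1/k}.$$

**Theorem 1.3** (informal; see Theorem 5.1 and Lemma 4.8). *Let $k\ge80\ell$ and $M_k(P)\le M$. With $d^{O(k)}$ samples and time, one can output $e^{O(k)}$ candidates with error $O(M\ell/k)$. When $d\ge k$, there is such a $P$ for which every algorithm with $e^{O(k)}$ candidates has error $\Omega(M\ell/k)$.*

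The distribution $P$ need not have a density, independent coordinates, or a sum-of-squares certificate for its moments.

Suppose the one-dimensional marginals of $P$ have tails at most $2e^{-t^p}$. Then $M_k(P)=O_p(k^{1/p})$, and we obtain the following.

**Corollary 1.4.** *For such $P$ with $p>1$, every error $\varepsilon>0$ is achievable with list size*
$$L=\exp\Big(O_p\big((\ell/\varepsilon)^{p/(p-1)}+\ell\big)\Big)$$
*and $d^{O(\log L)}$ samples and time. For subgaussian $P$ and $\varepsilon\le\sqrt{2\ell}$, this is $L=\exp(O(\ell^2/\varepsilon^2))$.*

Even for Gaussians, this removes the $\exp(L)$ term from the sample size in [CCKL25] and the doubly exponential term from the running time. The hypotheses are needed: no dimension-free list size is possible when $p=1$, or when the algorithm has no access to $P$ (Remark 4.9).

Finally, the two results combine.

**Theorem 1.5** (informal; see Theorem 5.2). *For standard Gaussian noise and $\delta\in(0,1)$, error $\varepsilon$ is achievable with list size $\exp((1+\delta)\tau^2/2+O(\tau))$, using $d^{O(\tau^2/\delta^4)}$ samples and time.*

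Taking $\delta=1/\tau$ attains the upper bound of Theorem 1.2 in time $d^{O(\tau^6)}$. We do not know the true order of the $O(\tau)$ term, and we prove no computational lower bound.

### 1.2 Related work

The closest work is [CCKL25]. From it we take the problem, the notion of a consistent mean, and the use of Voronoi cells. Our Gaussian lower bound refines its construction, which originates in [DKS18]. Pruning a list by testing candidates against the data also goes back to [DKS18].

Earlier algorithms for non-Gaussian inliers [CSV17, KSS18, DHPT25] need no access to $P$, but their error guarantees do not go below order $\sqrt\ell$. Moment methods reach arbitrarily small error for Gaussians under realizable contamination [DKP26, VPHK26], a more restrictive adversary against which a single estimate suffices.

The quantity $W$ in Section 4 is, up to normalization, the Wills functional. Mourtada [Mou23] characterized its logarithm up to constant factors, and [DGZ26] proves a Sudakov-type minoration for it. Zadik [Zad26] relates Gaussian width to integrated Bayes risk. We use stochastic localization [Eld13] in the form given in [EM22]. Testing a Gaussian supremum against the Brownian motion that drives such a process is an idea from [Eld18], and our change of measure is the easy direction of the Boué–Dupuis formula [BD98].

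Pseudo-distributions that correlate with every plausible solution were used for list decoding in [KKK19, RY20]. Our rounding adapts the Gaussian reweighting of Barak, Kelner and Steurer [BKS15]. Our convergence argument is the usual one for non-convex Frank–Wolfe [Lac16].

## 2 Preliminaries

Logarithms are natural, balls are closed, and $C$ denotes a large absolute constant. A set is *$r$-separated* if its pairwise distances exceed $r$. We often use $\tau\ge\sqrt{2\ell}>1$ and $\ell/\varepsilon\le\tau\le2\ell/\varepsilon$. Running times count real arithmetic operations, Gaussian draws and draws from $P$.

**Fact 2.1** (VC theory; see [Ver18, Chapter 8]). *For a class of sets of VC dimension $V$, with probability $0.999$, a sample of size at least $CV/\gamma^2$ estimates the probability of every set to within $\gamma$. The sets $\{f>0\}$ and $\{f\ge0\}$, for polynomials $f$ of degree at most $k$ on $\mathbb R^d$, have VC dimension $O((d+1)^k)$. Taking $j$-fold intersections multiplies the VC dimension by $O(j\log(2j))$.*

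Let $q\ge2$ be even. Let $\mathcal P_q$ be the convex set of *pseudo-expectations of degree $q+2$ on the sphere*. These are the linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $q+2$ in $u\in\mathbb R^d$ that satisfy
$$\tilde{\mathbb E}\,1=1,\qquad \tilde{\mathbb E}f^2\ge0,\qquad \tilde{\mathbb E}[(\|u\|^2-1)f]=0$$
whenever the degrees permit. Evaluation at a unit vector is an example. The ellipsoid method maximizes a linear function over $\mathcal P_q$ in time polynomial in $d^q$ and the number of bits of accuracy [GLS88].

The next two facts are standard. Appendix A recalls their proofs.

**Fact 2.2.** *Let $\tilde{\mathbb E}\in\mathcal P_q$.*

*(a) If $\|v\|=1$ and $f$ is a univariate polynomial of degree at most $q+2$ that is nonnegative on $[-1,1]$, then $\tilde{\mathbb E}f(\langle u,v\rangle)\ge0$.*

*(b) The map $f\mapsto(\tilde{\mathbb E}f^q)^{1/q}$ satisfies the triangle inequality on affine functions of $u$.*

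**Fact 2.3.** *A polynomial $f$ of degree at most $q$ in a Gaussian vector satisfies $\Pr[f\ge\mathbb Ef]\ge9^{-q}/4$.*

## 3 Technical overview

### 3.1 Information-theoretic bound

Suppose every point of a finite set $K$ could be the true Gaussian mean. Then the upper envelope of the corresponding densities has mass $W(K)\le1/\alpha$. In [CCKL25] this is turned into packing bounds at successive scales, each of which loses a constant factor in the exponent.

We work directly with covering. Draw $\theta$ from any prior on $K$, and observe it through Gaussian noise with precision growing from $0$ to $t^2$. Let $V$ be the squared error of the posterior mean, integrated over this period. We prove
$$\mathbb EV\le\frac{2t^2}{2t-1}\log W(K).$$
If the error stays above $\varepsilon$, then $V\ge t^2\varepsilon^2$, which forces $t\le\tau/\varepsilon$. By that time the expected information gained about $\theta$, which equals $\mathbb EV/2$, is at most $\tau^2/2$. So about $\tau^2/2$ nats locate $\theta$ to within $\varepsilon$, and some $\varepsilon$-ball must have prior mass about $e^{-\tau^2/2}$ or more. Choosing such balls greedily gives the list.

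### 3.2 Efficient list-decodable learning

A subroutine that finds a direction with constant correlation to $\mu-c$, where $c$ is the current estimate, shrinks the error by a constant factor. We can afford for it to succeed with probability only $e^{-O(q)}$, where $q\approx \ell+M\ell/\|\mu-c\|$.

Translate and rescale so that $c=0$ and $\mu=hv$ with $\|v\|=1$. The polynomial $(1+\langle v,x\rangle)^q$ behaves like an exponential: shifting a typical noise vector by $\mu$ multiplies it by about $e^{qh}$, whatever the noise distribution is. In contrast, if $\tilde{\mathbb E}$ is uncorrelated with $v$, the average $a(x)\approx\tilde{\mathbb E}(1+\langle u,x\rangle)^q$ grows much less under this shift. Once $qh\gg\ell$, the ratio of the two polynomials has at least about twice as large an average on the data as on pure noise. Outliers only increase the first average, because the ratio is nonnegative.

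Up to an additive constant, this ratio is the derivative of $\log a(x)$ as $\tilde{\mathbb E}$ moves toward evaluation at $v$. Hence every approximately stationary point of
$$\mathbb E_{\text{data}}\log a-2\,\mathbb E_{\text{noise}}\log a$$
is correlated with $v$. Although this objective need not be concave, stationary points are easy to find. We find one and round it to a direction.

## 4 Information-theoretic bound

Following [CCKL25], call $\mu$ *$\alpha$-consistent* with a distribution $D$ if $D\ge\alpha\,\mathcal N(\mu,I)$ as measures. This section treats the infinite-sample problem. The finite-sample upper bound follows from Theorem 5.2.

**Theorem 4.1.** *For every $D$ and every $0<\varepsilon\le\sqrt{2\ell}$, the $\alpha$-consistent means can be covered by $\exp(\tau^2/2+O(\tau))$ balls of radius $\varepsilon$.*

### 4.1 Covering by heavy balls

Let $K\subset\mathbb R^d$ be finite and nonempty. For $c\in K$, let $R_c$ be the open Voronoi cell of $c$, and let $\omega_c$ be its probability under $\mathcal N(c,I)$. With $\varphi$ the standard Gaussian density, define
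$$W(K)=\sum_{c\in K}\omega_c=\int\max_{c\in K}\varphi(x-c)\,dx=\mathbb E_{Z\sim\mathcal N(0,I)}\max_{c\in K}e^{\langle c,Z\rangle-\|c\|^2/2}.$$
If every point of $K$ is $\alpha$-consistent, then $\alpha W(K)\le\sum_cD(R_c)\le1$.

**Theorem 4.2.** *Let $\log W(K)\le\lambda$, let $r>0$, and set $b=\lambda/r+r/2+6$. For every distribution $\pi$ on $K$, some ball of radius $r$ has $\pi$-mass at least $e^{-b^2/2}/b$.*

We postpone the proof to Section 4.2.

**Corollary 4.3.** *In the setting of Theorem 4.2:*

*(a) If $K$ is $2r$-separated, then $\log|K|\le b^2$.*

*(b) $K$ can be covered by $1+be^{b^2/2}\log|K|$ balls of radius $r$.*

*Proof.* For (a), take $\pi$ uniform. Each ball contains at most one point, so $|K|\le be^{b^2/2}\le e^{b^2}$. For (b), repeatedly apply the theorem to the uniform distribution on the uncovered points. ∎

*Proof of Theorem 4.1.* Let $\eta=\varepsilon/(4\tau)$. By Corollary 4.3(a) with $\lambda=\ell$, every finite $2\eta$-separated set $K$ of consistent means has $\log|K|=O(\tau^4)$. Take a maximal one. Every consistent mean is within $2\eta$ of it.

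Now cover $K$ using Corollary 4.3(b) with $r=\varepsilon-2\eta$. Since $\ell/r\le(\ell/\varepsilon)(1+1/\tau)\le\ell/\varepsilon+1$, we have $b\le\tau+7$. This uses $\exp(\tau^2/2+O(\tau))$ balls. Enlarging them to radius $\varepsilon$ covers all consistent means. ∎

### 4.2 Proof of Theorem 4.2

Draw $\theta\sim\pi$ and an independent standard Brownian motion $B$ in $\mathbb R^d$. Set $Y_s=s\theta+B_s$. The posterior of $\theta$ given $Y$ up to time $s$ is
$$\pi_s(c)=\pi(c)\,e^{\langle c,Y_s\rangle-s\|c\|^2/2}/Z_s,$$
where $Z_s$ is the normalizing constant. Let $m_s$ be its mean, and put
$$V_s=\int_0^s\|\theta-m_y\|^2\,dy.$$
Both $\theta$ and $m_s$ are bounded, so the stochastic integrals below are square-integrable martingales. We use the innovations theorem and Girsanov's theorem; see [LS01].

**Lemma 4.4.** *For every $t>0$, $\ \log W(K)\ge\frac{2t-1}{2t^2}\,\mathbb EV_{t^2}$.*

*Proof.* The innovation process
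$$\bar B_s=Y_s-\int_0^sm_y\,dy=B_s+\int_0^s(\theta-m_y)\,dy$$
is a Brownian motion in the filtration of $Y$. With all remaining integrals taken over $[0,t^2]$, define
$$U=\frac1t\bar B_{t^2}+\frac1{t^2}\int m_s\,ds,\qquad G=\exp\Big(-\frac1t\int\langle m_s,d\bar B_s\rangle-\frac1{2t^2}\int\|m_s\|^2ds\Big).$$
By Girsanov's theorem, $U\sim\mathcal N(0,I)$ under the probability measure with density $G$. Choosing $c=\theta$ in the definition of $W$ and applying Jensen's inequality gives
$$\log W(K)\ge\log\mathbb E\big[Ge^{\langle\theta,U\rangle-\|\theta\|^2/2}\big]\ge\mathbb E\log G+\mathbb E\langle\theta,U\rangle-\tfrac12\mathbb E\|\theta\|^2.$$

Write $v=\mathbb EV_{t^2}$ and $Q=\int\mathbb E\|m_s\|^2ds$. Since $m_s$ is a conditional mean, $\mathbb E\langle\theta,m_s\rangle=\mathbb E\|m_s\|^2$. Also $\theta$ is independent of $B$. Therefore
$$\mathbb E\log G=-\frac{Q}{2t^2},\qquad\mathbb E\langle\theta,U\rangle=\frac vt+\frac Q{t^2},\qquad\mathbb E\|\theta\|^2=\frac{Q+v}{t^2}.$$
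The terms in $Q$ cancel, leaving $v/t-v/(2t^2)$. ∎

**Lemma 4.5.** *Let $b,r>0$ and $t=b/r$. If every ball of radius $r$ has $\pi$-mass at most $e^{-b^2/2}/b$, then $\mathbb EV_{t^2}\ge b^2-5b$.*

*Proof.* Let $J_s=\log(\pi_s(\theta)/\pi(\theta))$. Itô's formula gives $d\log Z_s=\langle m_s,dY_s\rangle-\frac12\|m_s\|^2ds$, and so
$$J_s=H_s+\tfrac12V_s,\qquad\text{where } H_s=\int_0^s\langle\theta-m_y,dB_y\rangle.$$
Put $v=\mathbb EV_{t^2}$ and $H^*=\sup_{s\le t^2}H_s\ge0$. Doob's inequality gives $\mathbb EH^*\le2\sqrt v$.

Let $A$ be the set of times $s\le t^2$ with $\|\theta-m_s\|\le r$ and $J_s\le b^2/2$. Conditioning on the observations up to time $s$,
$$\Pr[s\in A]=\mathbb E\sum_{c:\,\|c-m_s\|\le r}\pi_s(c)\,\mathbf 1\big[\pi_s(c)\le e^{b^2/2}\pi(c)\big]\le\frac1b.$$
So the Lebesgue measure of $A$ satisfies $r^2\,\mathbb E|A|\le b$.

If $J_s>b^2/2$ at some time $s\le t^2$, then $V_{t^2}\ge b^2-2H^*$. Otherwise $\|\theta-m_s\|>r$ at all times outside $A$, so $V_{t^2}\ge b^2-r^2|A|$. In both cases
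$$V_{t^2}\ge b^2-2H^*-r^2|A|.$$
Taking expectations gives $v\ge b^2-4\sqrt v-b$. Either $v\ge b^2$, or $\sqrt v<b$ and $v\ge b^2-5b$. ∎

*Proof of Theorem 4.2.* Suppose no such ball exists. The two lemmas with $t=b/r>1/2$ give
$$\lambda\ge r\Big(b-\frac r2\Big)\Big(1-\frac5b\Big)\ge r\Big(b-\frac r2-5\Big)=\lambda+r,$$
a contradiction. ∎

### 4.3 List size lower bounds

Here an algorithm *achieves error $\varepsilon$* if it does so with probability at least $1/2$, for every shift and every adversary. The bounds hold for every sample size.

**Lemma 4.6.** *Let $D$ be a distribution with $D\ge\alpha P_\mu$ for every $\mu$ in the support of a prior $\pi$. If every $\varepsilon$-ball has $\pi$-mass at most $p$, then achieving error $\varepsilon$ requires list size $L\ge1/(4p)$.*

*Proof.* Run the algorithm on $n$ independent samples from $D$. For each $\mu$, these can be generated so that $\mathrm{Bin}(n,\alpha)$ of them are independent draws from $P_\mu$. The integer $\alpha n$ is a median of this binomial. So the input is $\alpha$-pure with probability at least $1/2$, and the list is $\varepsilon$-close to $\mu$ with probability at least $1/4$. The law of the list does not depend on $\mu$. Averaging over $\mu\sim\pi$ gives $Lp\ge1/4$. ∎

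**Lemma 4.7.** *For standard Gaussian noise, $0<\varepsilon\le\sqrt{2\ell}$ and $d\ge e^{\tau^2/2}$, achieving error $\varepsilon$ requires list size $\Omega(e^{\tau^2/2}/\tau^2)$.*

*Proof.* Put $\beta=\varepsilon\sqrt{1+\tau^{-2}}$ and $h=\tau\varepsilon/\beta$, so that $\tau^2-1\le h^2\le\tau^2$. Let $N=\lfloor e^{h^2/2}\rfloor$ and $K=\{\beta e_1,\dots,\beta e_N\}$.

We claim $W(K)\le1/\alpha$. If $\beta\le h$, Jensen's inequality gives
$$W(K)\le e^{-\beta^2/2}\Big(\mathbb E\sum_{i\le N}e^{hZ_i}\Big)^{\beta/h}\le e^{\beta h-\beta^2/2}\le e^{\tau\varepsilon-\varepsilon^2/2}=\frac1\alpha.$$
If $\beta>h$, then $h^2<\tau\varepsilon\le2\ell$, so $W(K)\le N\le1/\alpha$.

Thus every point of $K$ is $\alpha$-consistent with the density $\max_c\varphi(x-c)/W(K)$. Any $j$ points of $K$ have mean squared distance at least $\beta^2(1-1/j)$ from any center. An $\varepsilon$-ball therefore contains at most $\tau^2+1$ of them. Apply Lemma 4.6 with $\pi$ uniform on $K$. ∎

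**Lemma 4.8.** *For $d\ge k$ and $M>0$, there is a $P$ with $M_k(P)\le M$ for which achieving error $\varepsilon$ with $L$ candidates requires $\varepsilon\ge(4L)^{-1/k}M\ell/k$.*

*Proof.* In a $k$-dimensional subspace, let $P$, $\pi$ and $D$ be uniform on the centered balls of radii $M$, $M\ell/k$ and $M(1+\ell/k)$. Then $D\ge(1+\ell/k)^{-k}P_\mu\ge\alpha P_\mu$ for every $\mu$ in the support of $\pi$. Apply Lemma 4.6 with $p=(\varepsilon k/(M\ell))^k$. ∎

**Remark 4.9.** If $P$ has density proportional to $e^{-\|x\|_1}$, its marginals have exponential tails and $P\ge\alpha P_{\ell e_i}$ for all $i$. By Lemma 4.6, error $\ell/2$ requires $d/4$ candidates.

Access to $P$ is also needed. For a unit vector $v$, the density ratio of $\mathcal N(v/2,I-vv^\top/2)$ to $\mathcal N(0,I)$ is at most $\sqrt2e^{1/4}<2$. If the noise is only known to be centered and subgaussian, the proof of Lemma 4.6 with $v$ uniform shows that error $1/4$ requires $e^{\Omega(d)}$ candidates.

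## 5 Efficient list-decodable learning

**Theorem 5.1.** *Let $k\ge80\ell$ be an integer, let $M>0$ satisfy $M\ge M_k(P)$, and let $S$ be $\alpha$-pure for $P_\mu$ with $n\ge(Cd)^k$. Given $S,\alpha,k,M$ and sample access to $P$, an algorithm running in time $n\,d^{O(k)}$ outputs $e^{O(k)}$ candidates. With probability at least $0.995$, its error is at most $2000M\ell/k$.*

**Theorem 5.2.** *Let $0<\varepsilon\le\sqrt{2\ell}$ and $\delta\in(0,1)$, and let $S$ be $\alpha$-pure for $\mathcal N(\mu,I)$ with $n\ge d^{C\tau^2/\delta^4}$. An algorithm running in time $n\,d^{O(\tau^2/\delta^4)}$ outputs, with probability at least $0.99$, a list of size $\exp((1+\delta)\tau^2/2+O(\tau))$ with error at most $\varepsilon$.*

Sections 5.1 and 5.2 construct a step that improves an estimate. Section 5.3 iterates it to prove Theorem 5.1, and Section 5.4 proves Theorem 5.2.

**Regularity condition.** Consider all intersections of at most three sets of the form $\{f>0\}$ or $\{f\ge0\}$, with $\deg f\le k$. This class is invariant under translation and scaling. Call a sample from $P$ *regular* if it estimates the probability of every such set to within $4^{-k}$.

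By Fact 2.1 and $1/\alpha\le e^k$, the inlier noise vectors $x-\mu$ form a regular sample with probability at least $0.999$. We condition on this event through Section 5.3.

### 5.1 Stationary points correlate with the mean

The step takes a center $c$ and a radius $r$. Set
$$\rho=\max(4r,20M),\qquad q=2\lceil9\ell\rho/r\rceil.$$
Then $q\ge50$. We will only use radii for which $q\le k$.

Let $S'$ consist of the rescaled data points $(x-c)/\rho$ that have norm at most $2\sqrt d$. Draw fresh samples $X_1,\dots,X_n\sim P$, and let $T$ consist of the points $y_i=X_i/\rho$ that have norm at most $\sqrt d$. For $\tilde{\mathbb E}\in\mathcal P_q$, define
$$a(x)=2^{-q}+\tilde{\mathbb E}(1+\langle u,x\rangle)^q,\qquad\Psi(\tilde{\mathbb E})=\frac1n\sum_{x\in S'}\log a(x)-\frac2n\sum_{x\in T}\log a(x).$$
If $a'$ is the polynomial associated with $\tilde{\mathbb E}'\in\mathcal P_q$, the derivative of $\Psi$ at $\tilde{\mathbb E}$ toward $\tilde{\mathbb E}'$ is
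$$\Delta(\tilde{\mathbb E}')=\frac1n\sum_{x\in S'}\Big(\frac{a'(x)}{a(x)}-1\Big)-\frac2n\sum_{x\in T}\Big(\frac{a'(x)}{a(x)}-1\Big).$$
Call $\tilde{\mathbb E}$ *stationary* if $\Delta(\tilde{\mathbb E}')\le1/2$ for all $\tilde{\mathbb E}'\in\mathcal P_q$.

**Lemma 5.3.** *A stationary point can be computed in time $n\,d^{O(q)}$.*

*Proof.* Let $\Gamma=(7\sqrt d)^q$. By Fact 2.2(a), every element of $\mathcal P_q$ satisfies $2^{-q}\le a(x)\le2^{-q}\Gamma$ for $\|x\|\le2\sqrt d$. So $|a'/a-1|\le\Gamma$ on $S'\cup T$, and $\Psi$ takes values in an interval of length $3\log\Gamma$.

Start anywhere in $\mathcal P_q$. Find $\tilde{\mathbb E}'$ maximizing the affine function $\Delta$ to within $1/4$. If $\Delta(\tilde{\mathbb E}')\le1/4$, the current point is stationary. Otherwise move to $(1-t)\tilde{\mathbb E}+t\tilde{\mathbb E}'$ with $t=1/(24\Gamma^2)$, and repeat.

Since $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$, each move increases $\Psi$ by at least $t/4-3t^2\Gamma^2=t/8$. There are thus $O(\Gamma^2\log\Gamma)=d^{O(q)}$ moves. ∎

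**Lemma 5.4.** *Suppose $q\le k$ and $r/2\le\|\mu-c\|\le r$, and let $v=(\mu-c)/\|\mu-c\|$. With probability at least $0.8$ over the fresh samples, every stationary point satisfies $\tilde{\mathbb E}\langle u,v\rangle^q>6^{-q}$.*

*Proof.* Let $h=\|\mu-c\|/\rho$, so that $9\ell/q\le h\le1/4$. An inlier $\mu+X$ is rescaled to $X/\rho+hv$.

**The good event.** Define
$$\xi=\frac1n\sum_{i=1}^n\Big(\mathbf 1\big[\|y_i\|>\sqrt d\big]+2\big(10\langle v,y_i\rangle\big)^q\Big).$$
Since $M_2(P)\le M_q(P)\le\rho/20$, we have $\mathbb E\xi\le1/400+2^{1-q}\le0.003$. With probability at least $0.8$, both $\xi\le0.03$ and the fresh sample is regular. Assume this event.

Suppose $\tilde{\mathbb E}\langle u,v\rangle^q\le6^{-q}$. We show that $\tilde{\mathbb E}$ is not stationary. Let $\tilde{\mathbb E}'$ be evaluation at $v$, so that $a'(x)=2^{-q}+(1+\langle v,x\rangle)^q$. Put
$$\psi=a'/a,\qquad\mathcal G=\{y:\|y\|\le\sqrt d,\ |\langle v,y\rangle|\le1/4\}.$$

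**The effect of the shift.** By Fact 2.2(b) and the triangle inequality for the $q$-norm on $\mathbb R^2$,
$$a(y+hv)^{1/q}\le a(y)^{1/q}+h/6.$$
As $a(y)^{1/q}\ge1/2$, this gives $a(y+hv)\le e^{qh/3}a(y)$ for every $y$.

Now let $y\in\mathcal G$ and $z=\langle v,y\rangle$. We have $\log\frac{1+z+h}{1+z}\ge\frac h{1+z+h}\ge\frac{2h}3$ and $(1+z)^q\ge a'(y)/2$. Hence $a'(y+hv)\ge\frac12e^{2qh/3}a'(y)$. Since $qh\ge9\ell$ and $\alpha\le1/2$,
$$\psi(y+hv)\ge\tfrac12e^{qh/3}\psi(y)\ge\frac2\alpha\,\psi(y)\qquad\text{for all }y\in\mathcal G.\tag{1}$$

**Comparing the two samples.** On $\mathcal G$ we have $0\le\psi\le1+(5/2)^q\le3^q$. Each level set $\mathcal G\cap\{a'-sa>0\}$ belongs to the class in the regularity condition. Integrating over $s\in[0,3^q]$ shows that the averages of $\psi\mathbf 1_{\mathcal G}$ over the rescaled inlier noise and over $y_1,\dots,y_n$ differ by at most $2\cdot3^q4^{-k}\le0.01$.

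If $y\in\mathcal G$, then $\|y+hv\|\le2\sqrt d$. So every inlier whose rescaled noise lies in $\mathcal G$ appears in $S'$. Keeping only those terms and using (1),
$$\frac1n\sum_{x\in S'}\psi(x)\ge\frac2n\sum_{y\in T\cap\mathcal G}\psi(y)-0.02.$$

For $y\in T\setminus\mathcal G$, the number $z=\langle v,y\rangle$ has $|z|>1/4$. Thus $a'(y)\le2(5z)^q$ and $\psi(y)\le2(10z)^q$. Using $|S'|\le n$, we conclude that
$$\Delta(\tilde{\mathbb E}')\ge-0.02-1+\frac{2|T|}n-\frac2n\sum_{y\in T\setminus\mathcal G}\psi(y)\ge0.98-2\xi>\frac12.\qquad∎$$

### 5.2 Rounding to a direction

Let $\kappa=1/120$.

**Lemma 5.5.** *Given $\tilde{\mathbb E}\in\mathcal P_q$, one can sample a unit vector $w$ in time $d^{O(q)}$ with the following property. For every unit $v$ with $\tilde{\mathbb E}\langle u,v\rangle^q\ge6^{-q}$, we have $\Pr[\langle w,v\rangle\ge\kappa]\ge e^{-O(q)}$.*

*Proof.* Draw $g\sim\mathcal N(0,I)$ and form the positive semidefinite matrix $\Sigma=\tilde{\mathbb E}[\langle g,u\rangle^quu^\top]$. Draw $w'\sim\mathcal N(0,\Sigma)$ and return $w=w'/\|w'\|$, or any unit vector if $w'=0$.

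Write $s=\langle u,v\rangle$, $\sigma=1/24$, and $g=g_1v+g'$ with $g'\perp v$. Fix a value $g_1\ge24\sqrt q$; this event has probability $e^{-O(q)}$. Modulo $\|u\|^2-1$, the polynomial $\mathbb E_{g'}\langle g,u\rangle^q$ equals
$$f(s)=\mathbb E_{Z\sim\mathcal N(0,1)}\big(g_1s+\sqrt{1-s^2}\,Z\big)^q,$$
which is a polynomial in $s$ of degree at most $q$. Jensen's and Minkowski's inequalities, with $\mathbb EZ^q\le q^{q/2}$, give
$$g_1^qs^q\le f(s)\le g_1^q(|s|+\sigma)^q\qquad\text{on }[-1,1].$$

We claim that on $[-1,1]$,
$$f(s)(s^2-\sigma^2)\ge\sigma^2g_1^q\big(s^q-2\cdot12^{-q}\big).\tag{2}$$
For $|s|\ge2\sigma$, this follows from the lower bound on $f$. For $|s|<2\sigma$, the right side is at most $-\sigma^2g_1^q12^{-q}$. The left side is negative only when $|s|<\sigma$, and there it is at least $-\sigma^2g_1^q12^{-q}$. This proves (2).

Consider
$$F(g')=v^\top\Sigma v-\sigma^2\operatorname{tr}\Sigma=\tilde{\mathbb E}\big[\langle g,u\rangle^q(s^2-\sigma^2)\big],$$
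a polynomial of degree at most $q$ in $g'$. By (2) and Fact 2.2(a),
$$\mathbb EF\ge\sigma^2g_1^q(6^{-q}-2\cdot12^{-q})>0.$$
By Fact 2.3, $F>0$ with probability at least $9^{-q}/4$.

Given $F>0$, we have $\langle w',v\rangle\ge\sigma\sqrt{\operatorname{tr}\Sigma}>0$ with probability at least $0.15$, and $\|w'\|^2>20\operatorname{tr}\Sigma$ with probability at most $0.05$. So with probability at least $0.1$, $\langle w,v\rangle\ge\sigma/\sqrt{20}\ge\kappa$. ∎

The procedure $\mathrm{Step}(c,r)$ computes a stationary point, rounds it to $w$, and returns $c+\kappa rw/2$. Let $\zeta=\sqrt{1-\kappa^2/4}<1$.

**Corollary 5.6.** *If $q\le k$ and $\|\mu-c\|\le r$, then with probability at least $e^{-O(q)}$ over its own randomness, $\mathrm{Step}(c,r)$ is within $\zeta r$ of $\mu$.*

*Proof.* If $\|\mu-c\|<r/2$, the new distance is at most $(1+\kappa)r/2\le\zeta r$. Otherwise, Lemmas 5.4 and 5.5 give $\langle w,\mu-c\rangle\ge\kappa r/2$ with probability at least $e^{-O(q)}$. The new squared distance is then at most $r^2-\kappa^2r^2/2+\kappa^2r^2/4=\zeta^2r^2$. ∎

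### 5.3 Combining ingredients: proof of Theorem 5.1

A *descent from $(c,r)$ to $r'$* repeats the update $(c,r)\leftarrow(\mathrm{Step}(c,r),\zeta r)$ while $r>r'$. Each step uses fresh randomness, so the success probabilities in Corollary 5.6 multiply.

**Finding a rough estimate.** Let $r_0=2M\sqrt d$. Markov's inequality gives $\Pr_{X\sim P}[\|X\|>r_0]\le1/4$. By regularity, at least half of the inliers are within $r_0$ of $\mu$.

Pick $c\in S$ uniformly and descend from $(c,r_0)$ to $5M$. There are $O(\log d)$ steps, each with $q=2\lceil36\ell\rceil\le k$. The result is within $5M$ of $\mu$ with probability at least $d^{-O(\ell)}$. After $d^{O(\ell)}$ repetitions we have a set $K$ that contains such a point with probability at least $0.999$.

**Shortening the rough list.** Let $m=\lceil4/\alpha\rceil$. Greedily compute a maximal $20M$-separated subset $K'\subseteq K$. If $|K'|<m$, stop. Otherwise take $m$ of its points and form their open Voronoi cells. One cell contains at most $\alpha n/4$ data points. Delete its center from $K$ and repeat.

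A point $c$ within $5M$ of $\mu$ is never deleted. Indeed, an inlier $\mu+X$ outside the cell of $c$ has $\langle w,X\rangle>5M$, where $w$ is the unit vector from $c$ toward one of the other centers. By the moment bound and regularity, the fraction of such inliers is at most $m(5^{-k}+4^{-k})\le1/2$. Hence the final $K'$ has fewer than $m$ points, and one of them is within $25M$ of $\mu$.

**Reaching high accuracy.** Pick $c\in K'$ uniformly and descend from $(c,25M)$ to $2000M\ell/k$. Every step has $\rho\le100M$, so
$$q\le2+1800M\ell/r\le2000M\ell/r\le k.$$
The radii decrease geometrically, so the degrees sum to at most $k/(1-\zeta)=O(k)$. The result is therefore within $2000M\ell/k$ of $\mu$ with probability at least $e^{-O(k)}/m=e^{-O(k)}$. Output the results of $e^{O(k)}$ repetitions, enough to succeed with probability $0.999$.

Including the regularity event, the failure probability is at most $0.003$. The running time is $n\,d^{O(k)}$. ∎

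### 5.4 Attaining the sharp list size: proof of Theorem 5.2

It suffices to prove the size bound with $O(\delta)$ in place of $\delta$, for $1/(10\tau)\le\delta\le1/10$. Raising a smaller $\delta$ to $1/(10\tau)$ costs only $O(\tau)$ in the exponent.

Let $\eta=\delta^2\varepsilon$. Since $M_k(\mathcal N(0,I))\le\sqrt k$, Theorem 5.1 gives a set $K$ of size at most $N_0=\exp(O(\tau^2/\delta^4))$. With probability at least $0.995$, it contains a point $c^*$ within $\eta$ of $\mu$. By Fact 2.1, with probability at least $0.999$, the inliers estimate the probability of every intersection of at most $N_0$ halfspaces to within $\delta/N_0$. Assume both events.

**Pruning.** Compute a maximal $2\delta\varepsilon$-separated subset $K'\subseteq K$. Let $R_c$ and $\omega_c$ be its Voronoi cells and masses, as in Section 4.1. Put
$$N=|K'|,\qquad z=\sqrt{2\log(N/\delta)},\qquad\Lambda=e^{\eta z+\eta^2/2}.$$
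Estimate each $\omega_c$ by Gaussian sampling, obtaining $\hat\omega_c$ within $\delta/N$. If some $c\in K'$ has
$$\hat\omega_c>\Lambda\Big(\frac{|S\cap R_c|}{\alpha n}+\frac{3\delta}N\Big),\tag{3}$$
delete it from $K$ and repeat. Otherwise stop. There are at most $N_0^2$ estimates in total. With $\mathrm{poly}(N_0/\delta)$ draws each, all are accurate with probability at least $0.999$, which we assume.

The point $c^*$ is never deleted. The ratio $\varphi(x-\mu)/\varphi(x-c^*)$ is at least $1/\Lambda$ outside a set of $\mathcal N(c^*,I)$-probability at most $e^{-z^2/2}=\delta/N$. So whenever $c^*\in K'$,
$$\omega_{c^*}\le\Lambda\Pr_{\mathcal N(\mu,I)}[R_{c^*}]+\frac\delta N\le\Lambda\Big(\frac{|S\cap R_{c^*}|}{\alpha n}+\frac{2\delta}N\Big),$$
and (3) fails for $c^*$. By maximality, the final $K'$ has a point within $\eta+2\delta\varepsilon\le3\delta\varepsilon$ of $\mu$.

**Bounding $W(K')$.** At termination, (3) fails for every $c\in K'$. Summing over the disjoint cells gives $W(K')\le\Lambda(1/\alpha+4\delta)$, and so
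$$\log W(K')\le\lambda:=\ell+2\delta+\eta z+\eta^2/2.$$
The bound $\lambda$ depends on $N$ through $z$, but it also controls $N$. Corollary 4.3(a) gives
$$\sqrt{\log N}\le\frac{\lambda}{\delta\varepsilon}+\frac{\delta\varepsilon}2+6.$$
We have $z\le2\sqrt{\log N}+2/\delta$, and each of $1,\varepsilon,\varepsilon^2$ is at most $2\ell$. Substituting yields $\lambda\le\ell+2\delta\lambda+O(\delta\ell)$. Therefore
$$\lambda\le(1+O(\delta))\ell,\qquad\log N=O(\tau^2/\delta^2)=O(\tau^4).$$

**Covering $K'$.** Apply Theorem 4.2 with $r=(1-4\delta)\varepsilon$, for which $b\le(1+O(\delta))\tau+6$. Every nonempty subset of $K'$ has at least an $e^{-b^2/2}/b$ fraction of its points in some ball of radius $r$.

We can find a slightly larger ball by Maurey's sampling argument. If a set $A\subseteq K'$ lies in a ball of radius $r$, the center $o$ of its smallest enclosing ball is a convex combination of points of $A$. The average of $j=\lceil\delta^{-2}\rceil$ independent draws from that combination has mean squared distance at most $r^2/j$ from $o$. So some average of $j$ points of $K'$ is within $r+\delta\varepsilon=(1-3\delta)\varepsilon$ of every point of $A$.

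Enumerate all $N^j=\exp(O(\tau^2/\delta^4))$ such averages. Repeatedly choose the one whose ball of radius $(1-3\delta)\varepsilon$ contains the most uncovered points of $K'$. As in Corollary 4.3(b), this covers $K'$ with at most
$$1+be^{b^2/2}\log N=\exp\big((1+O(\delta))\tau^2/2+O(\tau)\big)$$
centers, which we output. One of them is within $\varepsilon$ of $\mu$. The failure probability is at most $0.007$, and the running time is $n\,d^{O(\tau^2/\delta^4)}$. ∎

## A Deferred proofs

### A.1 Proof of Fact 2.2

(a) By the Markov–Lukács theorem, $f(s)=\sigma_0(s)+(1-s^2)\sigma_1(s)$, where $\sigma_0$ and $\sigma_1$ are sums of squares of degrees at most $q+2$ and $q$. Modulo $\|u\|^2-1$, we have $1-\langle u,v\rangle^2=\|u-\langle u,v\rangle v\|^2$, which is a sum of squares.

(b) For $t\in(0,1)$, the binary form $t^{1-q}x^q+(1-t)^{1-q}y^q-(x+y)^q$ is nonnegative by convexity. Nonnegative binary forms are sums of squares, so
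$$\tilde{\mathbb E}(f+g)^q\le t^{1-q}\,\tilde{\mathbb E}f^q+(1-t)^{1-q}\,\tilde{\mathbb E}g^q.$$
The infimum of the right side over $t$ is $\big((\tilde{\mathbb E}f^q)^{1/q}+(\tilde{\mathbb E}g^q)^{1/q}\big)^q$. ∎

### A.2 Proof of Fact 2.3

We may assume that $f$ is nonconstant with mean zero. Gaussian hypercontractivity gives $\|f\|_4\le3^{q/2}\|f\|_2$. Hölder's inequality gives $\|f\|_2^2\le\|f\|_1^{2/3}\|f\|_4^{4/3}$, so $\|f\|_2\le3^q\|f\|_1$. Finally,
$$\tfrac12\|f\|_1=\mathbb E\big[f\,\mathbf 1_{f\ge0}\big]\le\|f\|_2\sqrt{\Pr[f\ge0]},$$
and hence $\Pr[f\ge0]\ge9^{-q}/4$. ∎
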